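# Degree lower bounds for private learning with the Gaussian mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to adaptively chosen low-sensitivity statistics suffices to select privately among $M$ candidates from $\mathrm{polylog}(M)$ examples. We determine how nonlinear those statistics have to be. Suppose that each statistic is a polynomial of degree $k$ in the histogram of $n\ge k^{10}$ examples, and that the privacy budget is constant. We show that, for a known input distribution, the whole transcript can be simulated with $2^{O(k)}\mathrm{poly}(n)$ statistical queries. The bound does not depend on the number of rounds or on the dimension of the statistics. As a consequence, learning $M$ orthogonal concepts takes $M^{1/2\pm o(1)}$ examples at every fixed degree. For sample sizes between $\log^{10}M$ and $M^{0.49}$, the least degree that suffices is $\Theta(\log M)$. The simulation also covers private full-batch training with pairwise losses, and with softmax contrastive losses whose logits are bounded.

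## 1 Introduction

This paper relates two ways of restricting a learner's access to data: through stable statistics perturbed by Gaussian noise, and through the statistical queries of Kearns (1998). The first is a standard way to obtain differential privacy. The second is a model in which strong lower bounds are known. We show that the gap between them is governed by the algebraic degree of the statistics.

Steinke (2025) asked whether Gaussian noise on low-sensitivity queries can replace the exponential mechanism of McSherry and Talwar (2007). Leeman and Manurangsi (2026) showed that it nearly can when the queries are unrestricted. Asi et al. (2026) proved a lower bound for selection when the queries are sums over individual examples. These results leave open the case of statistics in which examples interact, such as U-statistics and the gradients of ranking and contrastive losses. Can a limited amount of interaction, used over many adaptive rounds, do the work of the exponential mechanism?

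We show that it cannot. Degree $k$ saves a factor $2^{\Theta(k)}$ in sample size, up to an arbitrarily small power of the number of candidates.

The difficulty is that a statistic of sensitivity one can fluctuate by $\sqrt n$ from sample to sample, while the noise has constant size. The transcript therefore reveals these fluctuations, and later statistics can exploit them. Moreover, when $k\ge2$, the effect of one example depends on all the others. Our proof holds the transcript fixed and replaces the sample behind it, one example at a time.

## 2 Main Results

Examples lie in a finite set $\mathcal Z=\mathcal X\times\mathcal Y$. No bound depends on $|\mathcal X|$. The sample $S$ has law $P^n$. For a signed measure $\Delta$ we write $\Delta f=\sum_z\Delta(z)f(z)$.

**Definition 1.** A statistic $F$ on $\mathcal Z^n$, with values in a normed space, has *degree* at most $k$ if it is a polynomial of degree at most $k$ in the counts $(\#\{i:S_i=z\})_{z\in\mathcal Z}$. Its *sensitivity* is the maximum of $\|F(S)-F(S')\|$ over samples that differ in one entry.

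Degree one gives sums over examples. Degree $k$ gives exactly the U-statistics of order $k$ (Lemma 7). We place no bound on their kernels.

A *Gaussian mechanism* runs for a finite number $T$ of rounds and releases
$$O_t=F_t(S;O_1,\dots,O_{t-1})+G_t .$$
The $G_t$ are independent standard Gaussian vectors of any finite dimension, and $F_t$ is measurable in the past outputs. For a transcript $o$, let $F^o(S)=(F_t(S;o_{<t}))_{t\le T}$, with the Euclidean norm.

The mechanism has *degree $k$ and budget $\mu$* if every $F^o$ has degree at most $k$ and sensitivity at most $\mu$. The budget condition holds when the squared sensitivities of the rounds sum to at most $\mu^2$. This is the usual accounting for $(\mu^2/2)$-zero-concentrated privacy (Bun and Steinke, 2016). Rounds with $F_t=0$ supply internal randomness. A learner may apply any randomized function to the transcript, whose law we denote by $\mathcal L(P)$.

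A *statistical query* of tolerance $\tau$ is a function $\phi:\mathcal Z\to[0,1]$. It is answered by any number within $\tau$ of $P\phi$.

### 2.1 Simulation of polynomial statistics

**Theorem 2.** *Fix $\mu>0$, $\delta,\eta\in(0,1)$ and the label set $\mathcal Y$. There is a constant $C$ such that the following holds for all $k\ge1$ and $n\ge\max(C,k^{10})$.*

*For every Gaussian mechanism of degree $k$ and budget $\mu$, and every distribution $\pi$ on $\mathcal X$, there is an algorithm that makes*
$$\text{at most }\ C^k n^{2+\eta}\ \text{ statistical queries of tolerance }\ C^{-k}n^{-1-\eta}.$$
*For every $P$ with marginal $\pi$, the law of its output is within $\delta$ of $\mathcal L(P)$ in total variation.*

The overhead is thus polynomial in $n$ up to degree $O(\log n)$.

### 2.2 The degree needed for learning

Let $c_1,\dots,c_M:\mathcal X\to\{\pm1\}$ be orthogonal under $\pi$. Two examples are the $M$ coordinates of a uniform vector in $\{\pm1\}^M$, which give a selection problem, and the $M=2^d$ parities on $d$ bits.

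A mechanism *learns* the class if, for every $j$, from examples $(x,c_j(x))$ with $x\sim\pi$, it finds a classifier of error at most $1/4$ with probability at least $2/3$. General private learners do this with $O(\log M)$ examples at a constant privacy level (Kasiviswanathan et al., 2011).

**Corollary 3.** *Fix $\mu>0$ and $\eta\in(0,1)$. There is a constant $C$ such that, for every orthogonal class of size $M\ge 2$:*

1. *If a mechanism of degree $k$ and budget $\mu$ learns the class from $n\ge\max(C,k^{10})$ examples, then $n\ge C^{-k}M^{1/2-\eta}$.*
2. *A one-round mechanism of degree $k$ and budget $\mu$ learns the class whenever $n\ge Ck\big(\log M+2^{-k/2}\sqrt{M\log M}\big)$.*

*In particular, at every fixed degree the sample complexity is $M^{1/2\pm o(1)}$. For fixed $c<1/2$ and $\lceil\log_2M\rceil^{10}\le n\le M^c$, the least degree that permits learning is $\Theta(\log M)$.*

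For parities, with $d^{10}\le n\le2^{0.49d}$, the least degree is $\Theta(d)$.

### 2.3 Softmax statistics

The gradients of softmax contrastive losses involve statistics that are not polynomials:
$$F_t(S)=\alpha_t\sum_{i=1}^n\frac{\sum_j e^{s_t(S_i,S_j)}\,v_t(S_i,S_j)}{\sum_j e^{s_t(S_i,S_j)}} .\tag{1}$$
Here $\alpha_t,s_t,v_t$ may depend on the past outputs.

**Corollary 4.** *Fix $B$, $\delta$ and $\mathcal Y$. Suppose that $|s_t|\le B$, $\|v_t\|\le1$ and $\sum_t\alpha_t^2\le1$. For large $n$ and a known marginal, the Gaussian mechanism with statistics (1) can be simulated to total variation $\delta$ by $\mathrm{poly}(n)$ statistical queries of tolerance $1/\mathrm{poly}(n)$.*

## 3 Comparison to other bounds

### 3.1 Bound of Leeman and Manurangsi (2026)

They solve selection with error $\tilde O(\log M)$ by applying Gaussian noise to adaptive queries of sensitivity one. Corollary 3 shows that, in its range of sample sizes, no such algorithm can use only statistics of degree $o(\log M)$.

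### 3.2 Bounds of Asi et al. (2026) and Cheu and Ullman (2021)

Asi et al. study selection from Gaussian-noised sums, which is our case $k=1$. They observe that a noisy sum can be implemented by a local protocol with an $n$ times larger privacy parameter. A statistic of degree $k\ge2$ does not split among the examples in this way. Our contribution concerns these higher degrees.

Cheu and Ullman prove $\Omega(\sqrt M)$ bounds for selection and agnostic parity learning under pan-privacy and robust shuffle privacy. In those models each example is processed once. We borrow their plan of changing the distribution of one example at a time.

### 3.3 Bound of Feldman and Ghazi (2017)

They simulate a $k$-wise statistical query by ordinary queries, at a cost exponential in $k$, when the distributions have bounded density with respect to a known measure. Their queries concern *population* expectations. Theorem 2 has the same exponential dependence for *empirical* statistics of one reused sample.

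They also show that pairwise queries can be exponentially stronger than ordinary queries in distribution-free learning. This is the reason for our assumption of a known marginal. A related equivalence, for a single low-degree test, is due to Brennan et al. (2021).

### 3.4 Bounds for gradient descent

Abbe and Sandon (2020) and Abbe et al. (2021) obtain statistical-query limitations for gradient descent when the noise or rounding error dominates the sampling error. For a statistic of sensitivity $\mu$ and unit noise, this corresponds to $\mu\sqrt n\lesssim1$. Our results hold at constant $\mu$.

## 4 Proofs

All our lower bounds and simulations follow from one comparison theorem.

**Theorem 5.** *Fix $\mu>0$, $\gamma\ge1$ and $\delta,\eta\in(0,1)$. There is a constant $C_0$ such that the following holds for $n\ge\max(C_0,k^{10})$.*

*Given a mechanism of degree $k$ and budget $\mu$, and distributions $\nu$ and $\hat P\le\gamma\nu$, there is a random function $\psi:\mathcal Z\to\mathbb R$ with two properties.*

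1. *For every $q\ge1$, $\sup_z\mathbb E|\psi(z)|^q\le C_q$, where $C_q$ depends only on $q$ and $\mu$.*
2. *For every distribution $P\le\gamma\nu$, with $\Delta=P-\hat P$ and $\varepsilon=C_0^{-k}n^{-1-\eta}$,*
$$\mathbb E(\Delta\psi)^2\le\varepsilon^2\quad\Longrightarrow\quad \mathrm{TV}\big(\mathcal L(P),\mathcal L(\hat P)\big)\le\delta .$$

The law of $\psi$ does not depend on $P$.

We prove the theorem by coupling the two transcripts. An example can be replaced without changing the transcript if its likelihood ratio has nearly the same mean under $P$ and $\hat P$. Section 4.3 shows that it is enough to check this for a noisier likelihood ratio. Section 4.5 shows that the logarithm of that ratio barely moves while the sample is replaced. We may therefore replace the ratio by a cubic Taylor polynomial, which has degree $O(k)$ in the sample. Section 4.4 controls this polynomial at a cost of $2^{O(k)}$.

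We use Borell's inequality in the following form.

**Theorem 6** (Reverse hypercontractivity; Borell, 1982). *Let $\zeta,\xi$ be independent standard Gaussian vectors. For $f\ge0$, put $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$. If $r<s<1$, $\rho\ge0$ and $\rho^2\le(1-s)/(1-r)$, then $\|T_\rho f\|_r\ge\|f\|_s$. In particular,*
$$\mathbb E\big[1/T_{1/2}f(\zeta)\big]\le\big(\mathbb E\sqrt{f(\zeta)}\big)^{-2}.$$

We also use two martingale inequalities.

- Ville's inequality: a nonnegative supermartingale with initial mean $a$ ever reaches $t$ with probability at most $a/t$.
- Burkholder's inequality: for $q\ge2$, martingale differences satisfy $\mathbb E|\sum_{j\le n}d_j|^q\le C_qn^{q/2-1}\sum_j\mathbb E|d_j|^q$.

Below, $C$ and $O(\cdot)$ hide constants that depend only on $\mu,\gamma,\delta,\eta$.

### 4.1 Polynomial functions of the sample

The next lemma collects classical facts. Its proof is in Appendix A.

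**Lemma 7.** *Let $H$ be a statistic on $\mathcal Z^N$ of degree at most $r$, where $1\le r\le N$.*

1. *There is a symmetric kernel $h$ such that $H(U)$ is the average of $h(U_I)$ over the $r$-subsets $I\subseteq[N]$. Conversely, every such average has degree at most $r$.*
2. *Given $u\in\mathcal Z^r$, choose a uniform nonempty $A\subseteq[r]$, and let $W$ consist of $N$ independent uniform draws from $(u_i)_{i\in A}$. Then $\|h(u)\|\le(2e)^r\,\mathbb E\|H(W)\|$.*
3. *If $N\ge4r^2$ and $\|H\|\le\mu$ everywhere, then $H$ has sensitivity at most $8r^2\mu/N$.*

### 4.2 The test function

For the analysis, release every statistic a second time:
$$O'=F^O(S)+G',$$
where $G'$ is fresh standard Gaussian noise. The mechanism does not see $O'$. The difference $O-O'=G-G'$ is a noisy view of the hidden noise $G$.

A *state* is a triple $w=(o,o',U)$ with $U\in\mathcal Z^{n-1}$. Fix $z_0\in\mathcal Z$, and put
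$$\Phi(z,U)=F^o(U,z)-F^o(U,z_0),\qquad \theta=k^2/n .$$
We suppress the dependence of $\Phi$ on $o$. As a function of $U$, it has degree at most $k$ and norm at most $\mu$. By Lemma 7(3), its sensitivity is at most $16\mu\theta$.

Let $\omega=(z,\xi,\xi')$ have independent components, with $z\sim\nu$ and $\xi,\xi'$ standard Gaussian. Let $\tilde\omega$ be an independent copy. Define
$$\Lambda_w(\omega)=\big\langle\Phi(z,U),\,o-o'+\sqrt3\,\xi+\xi'\big\rangle-3\|\Phi(z,U)\|^2 .$$

We also need the change in $\Lambda_w$ caused by an additional example $z'$. Let $U^{(1)},\dots,U^{(n)}$ be the results of deleting one entry from $(U,z')$, and put
$$g_{w,z'}(\omega)=\frac1n\sum_i\Lambda_{(o,o',U^{(i)})}(\omega)-\Lambda_w(\omega),\qquad b_{w,z'}(\omega)=\frac1n\sum_i\Phi(z,U^{(i)})-\Phi(z,U).$$
Then
$$g_{w,z'}=\langle b_{w,z'},o-o'\rangle+c_{w,z'},\tag{2}$$
where neither $b_{w,z'}$ nor the scalar $c_{w,z'}$ depends on $o'$. Finally, define
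$$\Gamma_w(\omega,\tilde\omega)=\frac{g_{w,z}(\tilde\omega)+\big\langle b_{w,z}(\tilde\omega),\,\sqrt3\,\xi-\xi'-4\Phi(z,U)\big\rangle}{\theta},\qquad \Psi_w=e^{\Lambda_w}\,(1,\Gamma_w).$$
In the last expression $\Lambda_w$ is evaluated at $\omega$. By Lemma 7(1), averaging over deletions does not raise the degree. Hence $\Lambda_w$ and $\Gamma_w$ have degree at most $2k$ in $U$.

**Lemma 8.** *Run the mechanism on any fixed sample. Fix $W\in\mathcal Z^{n-1}$, $z'$, and the examples in $\omega$ and $\tilde\omega$. Let $w=(O,O',W)$. Then the $q$-th absolute moments of $e^{\Lambda_w}$, $\Lambda_w$, $g_{w,z'}/\theta$ and $\Gamma_w$ are bounded in terms of $q$ and $\mu$ alone.*

*Proof.* Let $\Xi$ be a fixed linear combination of $G$, $G'$ and the auxiliary Gaussian vectors, with coordinate variance $\sigma^2$. Let $a$ be a vector whose $t$-th block is determined by $O_{<t}$. Conditioning round by round gives
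$$\mathbb E\exp\big(\langle a,\Xi\rangle-\sigma^2\|a\|^2/2\big)=1.\tag{3}$$
So if $\|a\|\le s$ always, then $\langle a,\Xi\rangle$ is sub-Gaussian with variance proxy $\sigma^2s^2$. Apply this with $\|\Phi\|\le\mu$ and $\|b\|\le16\mu\theta$. The remaining term of $\Lambda_w$ is at most $3\mu^2$ in absolute value. The remaining terms of $g_{w,z'}$ and $\theta\Gamma_w$ are $O(\mu^2\theta)$. ∎

The lemma also applies when $W$ and $z'$ are functions of the sample and of independent randomness, by conditioning on both.

We now construct $\psi$. Put $R=8k$ and $\lambda=R/(n-1)$. Run the mechanism on $S\sim\hat P^n$ and delete the first example, obtaining a state $w_1=(O,O',U_1)$. For $W\in\mathcal Z^{n-1}$ and $w=(O,O',W)$, let
$$\tilde\Psi_W=e^{\Lambda_{w_1}}\sum_{i=0}^3\frac{(\Lambda_w-\Lambda_{w_1})^i}{i!}\,(1,\Gamma_w).\tag{4}$$
This has degree at most $R$ in $W$. Draw $W$ in three steps.

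1. Choose $I\subseteq[n-1]$ with $|I|\le R$, with probability proportional to $\lambda^{|I|}$.
2. Complete $(U_1)_I$ to an $R$-tuple $u$ with independent draws from $\nu$.
3. Generate $W$ from $u$ as in Lemma 7(2), with $N=n-1$.

Also draw $\xi,\xi',\tilde\omega$. The two components of $\tilde\Psi_W$ are now functions $\psi_0,\psi_1$ of $z$ alone. Let $\psi$ be one of them, chosen by a fair coin. Lemma 8 and Hölder's inequality give property 1 of Theorem 5.

For property 2, fix $P\le\gamma\nu$ with $\mathbb E(\Delta\psi)^2\le\varepsilon^2$, and set
$$\iota=\eta/60,\qquad p=8(1+\iota),\qquad \tau_0=n^{-1-\iota},\qquad\tau_1=k^{-2}n^{-1/4-3\iota}.$$
Since $k^2\le n^{1/5}$, we have $\tau_0\le\tau_1$. We write $\|\cdot\|_p$ for the $L^p$ norm over $\omega$, or over $\tilde\omega$, with everything else fixed.

### 4.3 Safe states

Let $Q_j$ be the law of $(O,O',U)$ when $U\sim P^{j-1}\times\hat P^{n-j}$ and the mechanism runs on $(U,z_0)$. Given a sample $S$, the pair $(O,O')$ has density $\varphi(o-F^o(S))\,\varphi(o'-F^o(S))$, where $\varphi$ is the standard Gaussian density. Replacing $z_0$ by $z$ therefore multiplies the density by
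$$L_w(z)=\exp\Big(\big\langle\Phi(z,U),\,o+o'-2F^o(U,z_0)\big\rangle-\|\Phi(z,U)\|^2\Big).$$

Put $\ell(w)=PL_w$ and $\hat\ell(w)=\hat PL_w$. Define $m(w)=(m_0,m_1)$ by
$$m_0=\ell(w)-\hat\ell(w),\qquad m_1(\tilde\omega)=\theta^{-1}\sum_z\Delta(z)L_w(z)\,g_{w,z}(\tilde\omega).$$
We measure such pairs by the norm
$$\|(x_0,x_1)\|_*=|x_0|/\tau_0+\|x_1\|_p/\tau_1 .$$
For pairs that also depend on $(\xi,\xi')$, put $\|x\|_{\mathcal B}=(\mathbb E_{\xi,\xi'}\|x\|_*^2)^{1/2}$. Call $w$ *safe* if $\|\Delta\Psi_w\|_{\mathcal B}\le1$, where $\Delta$ acts on $z$.

**Lemma 9.** *For every $j$, $\ \mathbb E_{Q_j}\big[\mathbf 1\{w\text{ is safe}\}\,\|m(w)\|_*\big]\le1$.*

*Proof.* Under $Q_j$, condition on $(O,U)$. This fixes $G$, while $G'$ remains standard Gaussian. Write $a=\Phi(z,U)$, $b=b_{w,z}(\tilde\omega)$ and $c=c_{w,z}(\tilde\omega)$. None of these depends on $G'$. Define
$$K(v,u)=\sum_z\Delta(z)\,e^{\langle a,v+u\rangle-3\|a\|^2}\Big(1,\ \theta^{-1}\big(\langle b,v-u-4a\rangle+c\big)\Big).$$
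By (2), $\Delta\Psi_w=K(G-G'+\sqrt3\,\xi,\ \xi')$.

For a standard Gaussian $\zeta$, we have $\mathbb Ee^{\langle a,2\zeta\rangle}=e^{2\|a\|^2}$ and $\mathbb E\,e^{\langle a,2\zeta\rangle}\langle b,2\zeta-4a\rangle=0$. Since $L_w(z)=e^{\langle a,G+G'\rangle-\|a\|^2}$, it follows that
$$m(w)=\mathbb E_\zeta K(G+2\zeta,\ G').$$

Let $f(\zeta)=\mathbb E_{\xi'}\|K(G+2\zeta,\xi')\|_*^2$ and $s^2=\mathbb E_{G'}\|m(w)\|_*^2$. We may assume $s>0$. Minkowski's inequality gives $s\le\mathbb E\sqrt{f(\zeta)}$. Also $\|\Delta\Psi_w\|_{\mathcal B}^2=T_{1/2}f(-G')$. By Markov's inequality and Theorem 6, the conditional probability that $w$ is safe is at most $s^{-2}$. By Cauchy–Schwarz, the conditional expectation in the lemma is at most $s^{-1}\cdot s=1$. ∎

### 4.4 Replacing the sample

Start with the run $(O,O',S)$, $S\sim\hat P^n$, that defines (4). For $j=1,\dots,n$, do the following.

1. Delete the $j$-th example and call it $\hat z_j$. Call the remaining state $w_j^-$.
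2. With probability $\min(1,\ell/\hat\ell)$, evaluated at $w_j^-$, set $w_j^+=w_j^-$ and say that step $j$ *succeeds*. Otherwise draw $w_j^+$ from the normalized measure $(\ell-\hat\ell)_+Q_j$.
3. Draw $z_j$ from $L_{w_j^+}P/\ell(w_j^+)$ and insert it in position $j$.

By induction, $w_j^-$ has law $\hat\ell Q_j$ and $w_j^+$ has law $\ell Q_j$. The triple after step $j$ has exactly the law of a run on $P^j\times\hat P^{n-j}$. If every step succeeds, the transcript never changes. It therefore suffices to show that every step succeeds with probability at least $1-\delta$.

The successive triples and states form a Markov chain. Given $w_j^+$ and everything before it, $z_j$ has law $L_{w_j^+}P/\ell$. Given $w_j^-$ and everything *after* it, $\hat z_j$ has law $L_{w_j^-}\hat P/\hat\ell$.

Let $U_j$ be the sample in $w_j^-$, and let $H(W)=\Delta\tilde\Psi_W$. The polynomial $H$ is determined by the initial run.

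**Lemma 10.** *If $C_0$ is large enough, then with probability at least $1-\delta/2-2n^{-\iota}$ we have $\|H(U_j)\|_{\mathcal B}\le1/2$ for every $j$ such that steps $1,\dots,j-1$ succeed.*

*Proof.* Let $h$ be the kernel of $H$ of order $R$. For a tuple $u$ of length $i\le R$, and a tuple $U$ of any length, put
$$a(u)=\Big(\mathbb E_{u'\sim\nu^{R-i}}\|h(u,u')\|_{\mathcal B}^2\Big)^{1/2},\qquad \Pi(U)=\sum_{|I|\le R}\lambda^{|I|}a(U_I).$$
Since $\lambda^R\binom{n-1}{R}\ge1$, we have $\|H(U)\|_{\mathcal B}\le\Pi(U)$ for $U\in\mathcal Z^{n-1}$.

Deleting an entry cannot increase $\Pi$. For an added entry, the identity $\mathbb E_{z\sim\nu}a(u,z)^2=a(u)^2$ and Minkowski's inequality give
$$\|\Pi(U,\cdot)-\Pi(U)\|_{L^2(\nu)}\le\lambda\,\Pi(U).$$
Let $\kappa_j$ be the $L^2(\nu)$ norm of the density of $z_j$ given $w_j^+$. By Cauchy–Schwarz,
$$\frac{\Pi(U_j)\,\mathbf 1\{\text{steps }1,\dots,j-1\text{ succeed}\}}{\prod_{i<j}(1+\lambda\kappa_i)}\tag{5}$$
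is a nonnegative supermartingale.

We first bound its denominator. We have $\kappa_j\le\sqrt{\gamma\,P(L_w^2)}/\ell(w)$ at $w=w_j^+$. This state has law $\ell Q_j$, and (3) gives $\mathbb E_{Q_j}L_w(z)^2\le e^{2\mu^2}$. Hence $\mathbb E\kappa_j\le\sqrt\gamma\,e^{\mu^2}$. Put $K_0=4\sqrt\gamma\,e^{\mu^2}/\delta$. By Markov's inequality, with probability at least $1-\delta/2$, all denominators in (5) are at most $e^{K_0R}$.

Next we bound its initial mean. The weights in $\Pi(U_1)$ sum to at most $(1+\lambda)^{n-1}\le e^R$. Lemma 7(2), the construction of $W$, and Jensen's inequality give
$$\mathbb E\,\Pi(U_1)\le(2e^2)^R\left(\frac{(\mathbb E(\Delta\psi_0)^2)^{1/2}}{\tau_0}+\frac{(\mathbb E|\Delta\psi_1|^p)^{1/p}}{\tau_1}\right).$$
Both $\Delta\psi_0$ and $\Delta\psi_1$ have second moment at most $2\varepsilon^2$. Every moment of $\Delta\psi_1$ is bounded by a constant, so Hölder's inequality gives $\mathbb E|\Delta\psi_1|^p\le C\varepsilon^{2(1-\iota)}$. The bracket is thus at most
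$$C\big(\varepsilon/\tau_0+\varepsilon^{(1-2\iota)/4}/\tau_1\big)\le Ck^2C_0^{-k/5}n^{-\iota}.$$
Here the exponents of $n$ in the two terms are $-\eta+\iota$ and at most $-\eta/4+4\iota$, and $\eta=60\iota$.

Since $R=8k$, a large enough $C_0$ gives $\mathbb E\,\Pi(U_1)\le e^{-K_0R}n^{-\iota}$ for all $k$. By Ville's inequality, (5) stays below $e^{-K_0R}/2$ with probability at least $1-2n^{-\iota}$. Combining this with the bound on the denominators proves the lemma. ∎

### 4.5 Proof of Theorem 5

To control the Taylor remainder in (4), we use a forward and a backward martingale. This device is due to Lyons and Zheng (1988); see also Naor et al. (2006). Define the conditional means
$$\bar g_w=\frac{\sum_zP(z)L_w(z)g_{w,z}}{\ell(w)},\qquad \hat g_w=\frac{\sum_z\hat P(z)L_w(z)g_{w,z}}{\hat\ell(w)} .$$
They satisfy
$$\bar g_w-\hat g_w=\frac{\theta m_1-m_0\,\hat g_w}{\ell(w)} .\tag{6}$$
For $J\le n$, put
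$$\Sigma_J^+=\sum_{j<J}\big(g_{w_j^+,z_j}-\bar g_{w_j^+}\big),\qquad \Sigma_J^-=\sum_{1<j\le J}\big(g_{w_j^-,\hat z_j}-\hat g_{w_j^-}\big).$$
For fixed $\omega$, the terms of the first sum are martingale differences. So are the terms of the second, read in reverse order. Each term is a function of a triple with the exact law of a run. Lemma 8, Jensen's inequality and Burkholder's inequality therefore give $\mathbb E|\Sigma_J^\pm|^q\le C_q(\sqrt n\,\theta)^q$, where the expectation includes $\omega$.

Define $p'$ by $4/p+1/p'=1/2$, and put
$$B_J(\omega)=\Big(e^{\Lambda_{w_1^-}(\omega)}+e^{\Lambda_{w_J^-}(\omega)}\Big)\Big(1+\|\Gamma_{w_J^-}(\omega,\cdot)\|_p\Big).$$
Each of the following events fails with probability $O(n^{-\iota})$.

**(a)** Every step $j$ with $w_j^-$ safe succeeds.

Indeed, step $j$ violates this with probability $\mathbb E_{Q_j}[\mathbf 1\{\text{safe}\}(\hat\ell-\ell)_+]$. By Lemma 9, this is at most $\tau_0$.

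**(b)** The sum of $\|m(w_j^-)\|_*/\ell(w_j^-)$, over the successful steps with $w_j^-$ safe, is at most $n^{1+\iota}$.

On the event of success, $w_j^-$ has the sub-probability law $\min(\ell,\hat\ell)Q_j$. By Lemma 9, the sum has mean at most $n$.

**(c)** For every $J$, we have $\|\Sigma_J^\pm\|_p\le n^{1/2+\iota}\theta$, $\ \|\hat g_{w_J^-}\|_p\le n^\iota\theta$, and $\|B_J\|_{p'}\le n^\iota$.

This follows from the moment bounds above and in Lemma 8. Apply Markov's inequality with $q\ge\max(p,p',2/\iota)$, and take a union bound over $J$.

Assume (a), (b), (c) and the event of Lemma 10. For large $n$, they hold together with probability at least $1-\delta$. We show by induction that every $w_J^-$ is safe.

Suppose that $w_1^-,\dots,w_{J-1}^-$ are safe. By (a), steps $1,\dots,J-1$ succeed, so we write $w_j=w_j^-$ for $j\le J$. For $j<J$, the samples $(U_j,z_j)$ and $(U_{j+1},\hat z_{j+1})$ agree up to order. Therefore
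$$\Lambda_{w_{j+1}}-\Lambda_{w_j}=g_{w_j,z_j}-g_{w_{j+1},\hat z_{j+1}} .$$
Summing over $j<J$ gives
$$\Lambda_{w_J}-\Lambda_{w_1}=\Sigma_J^+-\Sigma_J^-+\hat g_{w_1}-\hat g_{w_J}+\sum_{j<J}(\bar g_{w_j}-\hat g_{w_j}).$$

By (c), each of the first four terms has $L^p$ norm at most $k^2n^{-1/2+\iota}\le n^{-1/4-\iota}$. By (6), (b), (c) and $\tau_0\le\tau_1$, the last sum has norm at most $\theta\,\tau_1n^{1+2\iota}=n^{-1/4-\iota}$. Hence
$$\|\Lambda_{w_J}-\Lambda_{w_1}\|_p\le5n^{-1/4-\iota}.$$

The cubic Taylor polynomial of $e^x$ at $x_0$ has error at most $(e^x+e^{x_0})|x-x_0|^4$. Using $|\Delta|\le\gamma\nu$ and Hölder's inequality, we obtain
$$\|\Delta\Psi_{w_J}-H(U_J)\|_{\mathcal B}\le\frac\gamma{\tau_0}\,\|\Lambda_{w_J}-\Lambda_{w_1}\|_p^4\,\|B_J\|_{p'}\le625\,\gamma\,n^{-2\iota}.$$
This is at most $1/2$ for large $n$. Lemma 10 gives $\|H(U_J)\|_{\mathcal B}\le1/2$, so $w_J$ is safe. This completes the induction. By (a), every step succeeds. ∎

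### 4.6 Comparison implies simulation

We prove Theorem 2 by multiplicative weights, in the manner of Hardt and Rothblum (2010) and Feldman (2017). Let $\nu$ have marginal $\pi$ and uniform labels. Every distribution with marginal $\pi$ is at most $\gamma\nu$ for $\gamma=|\mathcal Y|$, so Theorem 5 applies to all of them.

Start from $\hat P_1=\nu$. In round $i=1,\dots,N$, draw the function $\psi$ associated with $\hat P_i$. Clip it to $[-B,B]$ and rescale it affinely to a query $\phi_i$ with values in $[0,1]$. Let $\alpha_i$ be the answer, and put $s_i=4(\alpha_i-\hat P_i\phi_i)$. Keep the marginal $\pi$ and update
$$\hat P_{i+1}(y\mid x)\propto\hat P_i(y\mid x)\,e^{s_i\phi_i(x,y)} .$$
At the end, choose $i\in[N]$ uniformly and output the transcript of a fresh run on $\hat P_i^n$.

Let $e_i=(P-\hat P_i)\phi_i$. Hoeffding's lemma, applied for each $x$, gives
$$\mathrm{KL}(P\|\hat P_{i+1})-\mathrm{KL}(P\|\hat P_i)\le-s_ie_i+s_i^2/8=2\big((\alpha_i-P\phi_i)^2-e_i^2\big).$$
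With tolerance $\tau$, the average of $e_i^2$ is therefore at most $\tau^2+\log|\mathcal Y|/(2N)$.

Let $V_i$ be the conditional mean of $((P-\hat P_i)\psi)^2$ given $\hat P_i$. Property 1 of Theorem 5 bounds the effect of clipping, so
$$\mathbb EV_i\le8B^2\,\mathbb Ee_i^2+8C_qB^{2-q}.$$
Take $q=2+2/\eta$ and $B=C\varepsilon^{-\eta}$, with $C$ large enough that the second term is at most $\delta\varepsilon^2/2$. Take
$$\tau^2=\frac{\delta\varepsilon^2}{32B^2},\qquad N=\left\lceil\frac{16B^2\log(2|\mathcal Y|)}{\delta\varepsilon^2}\right\rceil .$$
The average of $\mathbb EV_i$ is then at most $\delta\varepsilon^2$. So the chosen round has $V_i\le\varepsilon^2$ with probability at least $1-\delta$. By Theorem 5, the output is within $2\delta$ of $\mathcal L(P)$.

Finally, $N=O(\varepsilon^{-2-2\eta})$ and $1/\tau=O(\varepsilon^{-1-\eta})$. Running the argument with $\delta/2$ and $\eta/6$ in place of $\delta$ and $\eta$ proves Theorem 2. ∎

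The two corollaries are proved in Appendix B.

## 5 Discussion

For a known input distribution, interaction among $k$ examples at a time gives the Gaussian mechanism an advantage over statistical queries that is at most exponential in $k$, up to polynomial factors in $n$. For orthogonal classes, a single release already gains a factor exponential in $k$. Further adaptive rounds do not change the order of the degree required.

The bases of the exponentials in our upper and lower bounds do not match. The proof assumes $n\ge k^{10}$, a constant budget, and statistics that ignore the order of the sample. It does not cover privacy amplification by subsampling.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
- E. Abbe and C. Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
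- H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar and S. Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- C. Borell (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* 180.
- M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- M. Bun and T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- A. Cheu and J. Ullman (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*. arXiv:2009.08000.
- H. Ehlich and K. Zeller (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift* 86.
- V. Feldman (2017). A general characterization of the statistical query complexity. *COLT*.
- V. Feldman and B. Ghazi (2017). On the power of learning from $k$-wise queries. *ITCS*.
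- M. Hardt and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith (2011). What can we learn privately? *SIAM Journal on Computing* 40.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* 45.
- E. Leeman and P. Manurangsi (2026). Nearly-optimal private selection via Gaussian mechanism. *FORC*. arXiv:2511.06871.
- T. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- A. Naor, Y. Peres, O. Schramm and S. Sheffield (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal* 134.
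- T. Steinke (2025). Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org.

## A Proof of Lemma 7

**Part 1.** Products of falling factorials of the counts, of total order at most $r$, span the polynomials of degree at most $r$. A product of order $i$ counts the ordered $i$-tuples of distinct positions that carry prescribed values. It is therefore an average of a symmetric kernel over $i$-subsets. Such an average is also an average over $r$-subsets. Conversely, expanding a kernel in indicator functions expresses its average through these same products.

**Part 2.** Extend $h$ to a symmetric multilinear form on signed measures. For a distribution $\rho$, we have $\mathbb E_{W\sim\rho^N}H(W)=h(\rho,\dots,\rho)$. Let $\rho_A$ be the empirical distribution of $(u_i)_{i\in A}$. The polarization identity gives
$$h(u)=\frac1{r!}\sum_{\emptyset\ne A\subseteq[r]}(-1)^{r-|A|}\,|A|^r\,h(\rho_A,\dots,\rho_A).$$
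There are fewer than $2^r$ terms, and $|A|^r/r!\le e^r$.

**Part 3.** We adapt the argument of Ehlich and Zeller (1964). Fix $W\in\mathcal Z^{N-1}$ and $u\in\mathcal Z$. Let $h_i$ be the average of $h$ evaluated on $i$ copies of $u$ and $r-i$ entries of $W$ in distinct positions. Put
$$f(t)=\binom Nr^{-1}\sum_{i=0}^r\binom ti\binom{N-t}{r-i}h_i .$$
This is a polynomial in $t$ of degree at most $r$.

For $t\in\{1,\dots,N\}$, $f(t)$ is the mean of $H$ on $t$ copies of $u$ together with $N-t$ entries drawn without replacement from $W$. Hence $\|f(t)\|\le\mu$ at these points. Also $f(1)=H(W,u)$, while $f(0)=h_0$ does not depend on $u$.

Let $D=\max_{[0,N]}\|f'\|$. Every point of $[0,N]$ is within one of $\{1,\dots,N\}$, so $\|f\|\le\mu+D$ on $[0,N]$. Markov's inequality for polynomials, applied to each linear functional of norm one, gives
$$D\le\frac{2r^2}{N}(\mu+D).$$
As $N\ge4r^2$, it follows that $D\le4r^2\mu/N$. Thus $\|H(W,u)-h_0\|\le4r^2\mu/N$ for every $u$, and the triangle inequality finishes the proof. ∎

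## B Proofs of the corollaries

### B.1 Corollary 3

**Lower bound.** Let $P_j$ be the law of $(x,c_j(x))$. Let $\hat P=\nu$ have marginal $\pi$ and uniform labels. Then $P_j\le2\nu$, and
$$(P_j-\nu)\psi=\mathbb E_{(x,y)\sim\nu}\big[y\,c_j(x)\,\psi(x,y)\big].$$
The functions $y\,c_j(x)$ are orthonormal under $\nu$. Bessel's inequality gives $\sum_j\mathbb E((P_j-\nu)\psi)^2\le C_2$. Apply Theorem 5 with $\gamma=2$ and $\delta=1/6$. For all but $C_2/\varepsilon^2$ indices $j$, the laws $\mathcal L(P_j)$ and $\mathcal L(\nu)$ are within $1/6$.

By Bessel's inequality again, any classifier has error at most $1/4$ for at most four concepts. Averaging the success probability over $j$ gives
$$\frac23\le\frac4M+\frac16+\frac{C_2}{M\varepsilon^2}.$$
Hence $M=O(C_0^{2k}n^{2+2\eta})$, which proves part 1.

**Upper bound.** For $u\in\mathcal Z^k$, let $V(u)$ be the set of indices of concepts consistent with $u$. Put $s=1+4M2^{-k}$. Let $h(u)\in\mathbb R^M$ be the indicator vector of $V(u)$ if $|V(u)|\le s$, and zero otherwise. Let $f(S)$ be the average of $h$ over the $k$-subsets of $S$, and release
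$$\frac{\mu n}{2k\sqrt s}\,f(S)+G .$$
Changing one example affects a fraction $k/n$ of the subsets, and $\|h\|\le\sqrt s$. So the budget is at most $\mu$.

By orthogonality, each wrong concept is consistent with $k$ random examples with probability $2^{-k}$. Its coordinate of $f$ therefore has mean at most $1/2$. By Markov's inequality, $|V(u)|\le s$ with probability at least $3/4$. So the target's coordinate has mean at least $3/4$.

Hoeffding's (1963) inequality for U-statistics bounds the probability of a deviation $t$ in one coordinate by $2e^{-2\lfloor n/k\rfloor t^2}$. After rescaling, each noise coordinate has standard deviation $2k\sqrt s/(\mu n)$. For the stated $n$, all sampling errors and all rescaled noises are smaller than $1/16$ in absolute value with probability at least $2/3$. The largest released coordinate then identifies the target. This proves part 2.

**The last assertions.** Since $P_j^n\le2^n\nu^n$, the average success probability of any learner is at most $4\cdot2^n/M$. So for fixed $k$ and large $M$, every successful learner meets the sample-size hypothesis of part 1. As $\eta$ is arbitrary, the two parts give $M^{1/2\pm o(1)}$.

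Now let $\lceil\log_2M\rceil^{10}\le n\le M^c$, with $M$ large. Part 2 shows that degree $\lceil\log_2M\rceil$ suffices. Any smaller degree $k$ satisfies $n\ge k^{10}$. If it permits learning, part 1 with $\eta<1/2-c$ gives $C^k\ge M^{1/2-\eta-c}$, so $k=\Omega(\log M)$. ∎

### B.2 Corollary 4

Replacing one example changes its own summand in (1) by at most $2$, and every other summand by $O(e^{2B}/n)$. The mechanism therefore has budget $O(e^{2B})$.

Put $x_i=n^{-1}\sum_je^{s_t(S_i,S_j)-B}$, which lies in $[e^{-2B},1]$. The $i$-th summand is $1/x_i$ times the vector $n^{-1}\sum_je^{s_t(S_i,S_j)-B}v_t(S_i,S_j)$, whose norm is at most $x_i$. Replace $1/x_i$ by $\sum_{l<r}(1-x_i)^l$. This gives statistics $\tilde F_t$ of degree at most $r+1$, with
$$\|F^o(S)-\tilde F^o(S)\|\le n(1-e^{-2B})^r\le\delta\qquad\text{for } r=\lceil e^{2B}\log(n/\delta)\rceil .$$
The budget increases by at most $2\delta$.

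By the chain rule, the KL divergence between the two transcripts is at most $\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. Apply Theorem 2 to the polynomial mechanism, with error $\delta/2$ and $k=r+1=O(\log n)$. ∎
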